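# Generating Sparse Diffusion Networks from Repeated Short Trajectories: Minimax Wasserstein Rates in High Dimension and the Cost of Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately one can generate new trajectories of a $d$-dimensional diffusion from $N$ observed ones, when neither the interaction graph nor a dictionary for the drift is known. The process has identity diffusion matrix and a uniform initial law. Each drift coordinate is periodic and $\beta$-Hölder with $\beta\ge1$, and depends on a bounded number of coordinates through interactions of order at most $m$. The loss is the Wasserstein distance between path laws, normalised per coordinate. We work with $N^2\le d\le\exp(N^{1/(m+2)})$ and at least $N^2$ observations per path. If the drift is Lipschitz on $\mathbb R^d$ uniformly in $d$, the minimax rate is
$$\sqrt{\log d/N}+N^{-(\beta+2)/(2\beta+m)},$$
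up to a factor $\sqrt{\log N}$ when $m=4$. Thus unknown Lipschitz interactions of order at most three cost no more than an unknown graph. Without the uniform Lipschitz condition, a few hubs may drive the whole network, and the minimax rate has $\beta+1$ in place of $\beta+2$. The main tool is a dimension-free transport inequality involving a norm of order $-2$ of the drift error.

## 1 INTRODUCTION

Consider $N$ independent trajectories, each observed at $n+1$ equidistant times in $[0,1]$, of
$$\mathrm dX_t=b(X_t)\,\mathrm dt+\mathrm dW_t,\qquad X_0\sim\mathrm{Unif}([0,1]^d).\tag{1}$$
Here $W$ is a $d$-dimensional Brownian motion independent of $X_0$. The drift is sparse, and $d$ may be much larger than $N$.

Bayraktar and Dion-Blanc [2026] study such repeated short trajectories for a drift that is sparse in a known dictionary of size $p$. They prove error bounds for a Lasso estimator when $N\gtrsim d^2p^2$. They then use the fitted equation as a generator, and measure numerically its *generative gap*, the Wasserstein distance between generated and true paths.

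We determine the best possible generative gap for sparse periodic drifts in model (1), without a dictionary. The answer depends on whether the Lipschitz constant of $b$ stays bounded as $d$ grows, a condition that is automatic in fixed dimension.

**Related work.** Parametric sparse drift estimation is studied by Ciołek et al. [2025] and Amorino et al. [2025] for ergodic data, and by Nakakita [2025] for repeated Ornstein–Uhlenbeck paths. Zhao et al. [2025] bound the $L^2$ drift error of sparse neural networks. In sparse nonparametric regression, the minimax $L^2$ rate has the form $\sqrt{\log d/N}+N^{-\beta/(2\beta+m)}$ [Raskutti et al., 2012; Yang and Tokdar, 2015].

Transport–entropy inequalities convert an $L^2$ drift error into a Wasserstein error [Djellout et al., 2004], but they do not improve its rate. Galeati and Ling [2022] control the synchronous coupling by a norm of order $-1$, with constants depending on $d$. The empirical measure of the paths converges only logarithmically [Boissard and Le Gouic, 2014; He and Yuan, 2026].

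Wasserstein loss is known to improve the rate of density estimation [Niles-Weed and Berthet, 2022]. The closest result is that of Divol et al. [2024], who estimate the invariant measure of a reversible diffusion in fixed dimension. For a $(\beta+1)$-smooth density in dimension $m\ge5$, their exponent is $(\beta+2)/(2\beta+m)$. We obtain this exponent for the entire path law of a possibly non-reversible network of growing size.

**Our Contribution.** For model (1), with periodic Hölder drifts of bounded in-degree, we prove the following.

- **Dimension-Free Stability:** For uniformly Lipschitz drifts, the Wasserstein distance between path laws is bounded by a Besov norm of order $-2$ of the drift difference. The constant does not depend on $d$ (Theorem 3.2).
- **Generation with an Unknown Graph:** We construct an estimator that controls the error at every frequency. The dimension enters its risk only through an additive logarithmic term (Theorems 3.1 and 3.3).
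- **Minimax Rates and Hubs:** In the regime stated in the abstract, we prove matching lower bounds, apart from a logarithmic gap in the uniformly Lipschitz case with $m=4$. Allowing hubs costs exactly one derivative (Corollary 3.5).

**Organisation of the paper.** Section 2 gives the assumptions and the estimator, and Section 3 the results. Section 4 discusses limitations. The longer proofs are in Appendix A.

## 2 MODEL AND ESTIMATION METHOD

### 2.1 ASSUMPTIONS AND NOTATIONS

Fix integers $1\le m\le s$ and reals $\beta\ge1$ and $L>0$. The positive constants $c,C,C_0,N_0$ depend only on $(s,m,\beta,L)$.

We write $|\cdot|$ for the Euclidean norm, $[d]=\{1,\dots,d\}$ and $x^V=(x^r)_{r\in V}$. Periodic functions of $x^V$ are viewed on the torus $\mathbb T^V=(\mathbb R/\mathbb Z)^V$. Their $L^p$ norms $\|\cdot\|_p$ refer to the uniform measure.

**Assumption 1 (Regularity).** *Each $b_i$ is $\mathbb Z^d$-periodic and $\|b_i\|_{C^\beta}\le L$.*

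This norm is the sum of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$ and of the $(\beta+1-\lceil\beta\rceil)$-Hölder seminorm of the highest one. In particular, $b_i$ is bounded by $L$ and $L$-Lipschitz.

**Assumption 2 (Sparsity).** *Each $b_i$ depends only on $x^{S_i}$, for an unknown set of parents $S_i$ with $1\le|S_i|\le s$. Moreover, $b_i$ is a sum of periodic functions of at most $m$ coordinates each.*

The second condition means that the Fourier coefficients of $b_i$ vanish at frequencies $\nu$ with $\|\nu\|_0>m$.

**Assumption 3 (No strong hubs).** *For all $x,y\in\mathbb R^d$, $|b(x)-b(y)|\le L|x-y|$.*

Let $\mathcal B$ be the class defined by Assumptions 1 and 2, and $\mathcal B_{\rm Lip}$ the subclass satisfying Assumption 3.

**Remark 2.1.** *Assumption 3 corresponds to the dimension-free Lipschitz condition of Bayraktar and Dion-Blanc [2026]. If $b\in\mathcal B$ and each coordinate is a parent of at most $D$ coordinates, it holds with $\sqrt D L$ in place of $L$.*

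Let $P_b$ be the law of $X$ on $\mathbb H=L^2([0,1];\mathbb R^d)$. For $r\in\{1,2\}$, set
$$\mathcal W_r(P,P')=d^{-1/2}\inf\big(\mathbb E\|X-X'\|_{\mathbb H}^r\big)^{1/r},$$
where the infimum is over all couplings.

For $j\ge1$, let $\Lambda_j$ be the Fourier projection on $\{2^{j-1}<|\nu|\le2^j\}$. Let $\Lambda_0$ be the projection on $\{|\nu|\le1\}$.

### 2.2 ESTIMATOR

Let $K=2^J$ be the smallest power of two with $K\ge N^{1/(2\beta+m)}$. Define
$$\rho=\sqrt{\frac{\log(dN)}N}+\frac1{\sqrt N}\sum_{j=0}^J2^{j(m/2-2)},\qquad \omega_j=2^{j/2}\rho+\frac{2^{(j\wedge J)m/2}}{\sqrt N},$$
and $\|g\|_\omega=\sup_{j\ge0}\|\Lambda_jg\|_2/\omega_j$. The weight $\omega_j$ is the error that we allow at frequency $2^j$. Summing the geometric series gives
$$\sum_{j\ge0}4^{-j}\omega_j\le C\rho.\tag{2}$$

Put $Q=4s+6$ and $K_0=\lceil N^{1/(2Q)}\rceil$. Split the paths into batches $0,\dots,Q$ of size $\lfloor N/(Q+1)\rfloor$, and write $\operatorname{avg}_l$ for the average over batch $l$.

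Let $\chi$ be the trapezoid equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $1\le|V|\le2s$, let $\kappa^0$ and $\kappa$ be the kernels on $\mathbb T^V$ with respective Fourier coefficients
$$\prod_{r\in V}\chi(\nu_r/K_0)\qquad\text{and}\qquad \mathbf 1_{\{\|\nu\|_0\le m\}}\prod_{r\in V}\chi(\nu_r/K).$$
Write $\Pi g=\kappa*g$ and $\underline t=\lfloor nt\rfloor/n$. We first estimate the occupation density of $X^V$ by
$$\widetilde\mu=\operatorname{avg}_0\int_0^1\kappa^0(\cdot-X^V_{\underline t})\,\mathrm dt .$$
For each coordinate $i$, start from $g_0=0$ and compute, for $l=1,\dots,Q$,
$$g_l=\Pi g_{l-1}+\operatorname{avg}_l\int_0^1\kappa(\cdot-X^V_{\underline t})\,\frac{\mathrm dX^i_t-g_{l-1}(X^V_{\underline t})\,\mathrm dt}{\widetilde\mu(X^V_{\underline t})}.\tag{3}$$
These integrals are finite sums over the observations. Recursion (3) repeats the classical one-step bias correction on fresh data. Set $\widehat g_{i,V}=g_Q$, or $\widehat g_{i,V}=0$ if $\widetilde\mu$ is not everywhere positive.

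Finally, for $\mathcal C\in\{\mathcal B,\mathcal B_{\rm Lip}\}$, let $\widehat b$ minimise
$$\max_{i\in[d]}\ \max_{V\supset S_i',\ |V|\le2s}\|b'_i-\widehat g_{i,V}\|_\omega\tag{4}$$
over $b'\in\mathcal C$ and parent sets $(S'_i)$ of $b'$. For fixed parent sets, the class is compact in sup norm and the criterion is continuous. Hence a measurable minimiser exists. New paths are generated by solving (1) with drift $\widehat b$.

## 3 THEORETICAL STUDY OF THE GENERATOR

### 3.1 HIGH PROBABILITY RANDOM SET

We only need the preliminary estimators to be accurate when $V$ contains the true parents. Define
$$\mathcal T=\big\{\|\widehat g_{i,V}-b_i\|_\omega\le C_0\ \text{ for all } i\in[d]\text{ and all }V\supset S_i\text{ with }|V|\le2s\big\}.$$
We work under the conditions
$$N\ge N_0,\qquad n\ge N^2,\qquad\log d\le N^{1/(m+2)}.\tag{5}$$

**Theorem 3.1.** *There are $C_0$ and $N_0$ such that, under (5), $\mathbb P(\mathcal T)\ge1-1/N$ for every $b\in\mathcal B$.*

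The proof is in Section A.3.

### 3.2 STABILITY INEQUALITY

**Theorem 3.2.** *Let $d\ge1$ be arbitrary.*

1. *For $b,b'\in\mathcal B_{\rm Lip}$,*
$$\mathcal W_2(P_b,P_{b'})\le C\sum_{j\ge0}4^{-j}\Big(\frac1d\sum_{i=1}^d\|\Lambda_j(b_i-b'_i)\|_2^2\Big)^{1/2}.$$
2. *For $b,b'\in\mathcal B$,*
$$\mathcal W_2(P_b,P_{b'})\le C\max_{i}\Big(\sum_{j\ge0}4^{-j}\|\Lambda_j(b_i-b'_i)\|_2^2\Big)^{1/2}.$$

The first bound uses the Besov norm $B^{-2}_{2,1}$ and the second the Sobolev norm $H^{-1}$. The second follows from the synchronous coupling and the classical Itô–Tanaka argument.

The first bound requires moving the noise as well. A drift error at frequency $k$ is averaged out by resampling the Brownian path on windows of length about $k^{-2}$. The $L^2$ Poincaré constant of a Brownian bridge on such a window is of order $k^{-4}$ in every dimension, and its square root gives the gain. Assumption 3 ensures that the network does not amplify this displacement of the noise. Section A.2 contains the proof.

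### 3.3 CONVERGENCE RATES

**Theorem 3.3.** *Assume (5). The estimator (4) with $\mathcal C=\mathcal B_{\rm Lip}$ satisfies*
$$\sup_{b\in\mathcal B_{\rm Lip}}\big(\mathbb E\,\mathcal W_2^2(P_{\widehat b},P_b)\big)^{1/2}\le C\Big(\sqrt{\frac{\log(dN)}N}+N^{-\frac{\beta+2}{2\beta+m}}+\mathbf 1_{\{m=4\}}\frac{\log N}{\sqrt N}\Big).$$
*With $\mathcal C=\mathcal B$, it satisfies*
$$\sup_{b\in\mathcal B}\big(\mathbb E\,\mathcal W_2^2(P_{\widehat b},P_b)\big)^{1/2}\le C\Big(\sqrt{\frac{\log(dN)}N}+N^{-\frac{\beta+1}{2\beta+m}}\Big).$$

*Proof.* On $\mathcal T$, criterion (4) is at most $C_0$ at $b$, hence also at $\widehat b$. Taking for $V$ the union of the parent sets of $b_i$ and $\widehat b_i$ gives $\|\widehat b_i-b_i\|_\omega\le2C_0$ for all $i$.

For $\mathcal B_{\rm Lip}$, Theorem 3.2 and (2) then give $\mathcal W_2\le C\rho$. For $\mathcal B$, Theorem 3.2 and the Cauchy–Schwarz inequality, applied to the sum in $\rho$, give
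$$\mathcal W_2^2\le C\sum_j4^{-j}\omega_j^2\le\frac CN\Big(\log(dN)+\sum_{j=0}^J2^{j(m-2)}\Big).$$
On $\mathcal T^c$, the synchronous coupling gives $\mathcal W_2\le2L$, which contributes at most $4L^2/N$ to the expectation. Evaluating the geometric sums concludes the proof. □

Define the minimax risk
$$\mathcal R_r(\mathcal C)=\inf_{\widehat P}\sup_{b\in\mathcal C}\mathbb E\,\mathcal W_r(\widehat P,P_b),$$
where $\widehat P$ is any estimated law on $\mathbb H$, not necessarily that of a diffusion.

**Theorem 3.4.** *Let $N,d\ge N_0$ and $\log d\le N$. Even if the paths are observed continuously,*
$$\mathcal R_1(\mathcal B_{\rm Lip})\ge c\Big(\sqrt{\frac{\log d}N}+N^{-\frac{\beta+2}{2\beta+m}}\Big).$$
*If moreover $d\ge N^2$, then*
$$\mathcal R_1(\mathcal B)\ge c\Big(\sqrt{\frac{\log d}N}+N^{-\frac{\beta+1}{2\beta+m}}\Big).$$

The proof is in Section A.4. Since $\mathcal W_1\le\mathcal W_2$, the last two theorems give the main result.

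**Corollary 3.5.** *Assume (5) and $d\ge N^2$, and let $r\in\{1,2\}$. Then*
$$\mathcal R_r(\mathcal B)\asymp\sqrt{\frac{\log d}N}+N^{-\frac{\beta+1}{2\beta+m}}.$$
*If $m\ne4$, or if $\log d\ge(\log N)^2$, then*
$$\mathcal R_r(\mathcal B_{\rm Lip})\asymp\sqrt{\frac{\log d}N}+N^{-\frac{\beta+2}{2\beta+m}}.$$
*In the remaining case, the second relation holds up to a factor $\sqrt{\log N}$.*

For example, take Lipschitz three-body interactions ($\beta=1$, $m=3$), with $d\ge N^2$ polynomial in $N$. The $L^2$ regression rate is $N^{-1/5}$. The optimal generative gap is $N^{-2/5}$ if hubs are allowed, and $\sqrt{\log d/N}$ under Assumption 3. Section A.4 shows that the last rate is unavoidable even when the graph is the only unknown.

Hubs matter for the following reason. Many coordinates driven by the same hubs act as repeated measurements of the fine oscillations of the hub paths. Averaging these coordinates removes their own noise, so the oscillations become visible to a Lipschitz test.

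## 4 CONCLUSION AND LIMITATIONS

For the networks studied here, the nonparametric part of the generative gap is smaller than the $L^2$ regression rate by two derivatives without strong hubs, and by one derivative with them.

Our model has a periodic drift, additive noise and a uniform initial law. Bayraktar and Dion-Blanc [2026] allow state-dependent noise and start at the origin, and our theorems do not cover that setting. We do not track the dependence of the constants on $s$, and we do not claim that $n\ge N^2$ is necessary. The estimator enumerates $O(d^{2s})$ sets per coordinate, and we give no efficient algorithm for (4). The rate for hubs of intermediate size remains open.

## A PROOFS

We write $(\mathcal F_t)$ for the filtration generated by $X_0$ and $W$, with $W$ defined on $[0,\infty)$. Norms of random variables are denoted $\|\cdot\|_{L^q}$.

### A.1 TECHNICAL LEMMAS

**Lemma A.1.** *Suppose that each $b_i$ is periodic, bounded by $L$, $L$-Lipschitz, and has at most $2s$ parents. Then $X^V_t$ modulo $1$ has a density $\mu^V_t$. With $\mu^V=\int_0^1\mu_t^V\mathrm dt$, we have for $t\le1$ and $1<p<\infty$*
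$$\|\mu_t^V-1\|_\infty\le C\sqrt t,\qquad c\le\mu^V\le C,\qquad\|\mu^V\|_{W^{2,p}}\le C.$$
*Here the constants depend only on $(|V|,p,s,L)$.*

*Proof.* For fixed $W$, the map $X_0\mapsto X_t$ is a bi-Lipschitz bijection of $\mathbb T^d$, with deterministic constants. So the densities exist and are bounded, a priori by a constant depending on $d$.

For smooth $\varphi$ on $\mathbb T^V$, Itô's formula gives
$$\mathbb E\varphi(X^V_t)=\int\varphi+\int_0^t\mathbb E\big[b_V(X_u)\cdot\nabla e^{(t-u)\Delta/2}\varphi(X^V_u)\big]\mathrm du .$$
Since $\|\nabla e^{u\Delta/2}\varphi\|_1\le Cu^{-1/2}\|\varphi\|_1$, it follows that
$$\|\mu^V_t-1\|_\infty\le C\int_0^t(t-u)^{-1/2}\|\mu^V_u\|_\infty\,\mathrm du.$$
The singular Gronwall lemma gives the first bound. The second follows, since $\mu^V_t\ge1/2$ for $t\le c$.

Itô's formula also gives, in the sense of distributions,
$$\tfrac12\Delta\mu^V=\mu_1^V-1+\operatorname{div}\mathcal J^V,\qquad\mathcal J^V_r=\int b_r\,\mu^{V'}\mathrm dx^{V'\setminus V}\quad(r\in V),$$
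where $V'$ consists of $V$ and its parents. The field $\mathcal J^V$ is bounded, so the Calderón–Zygmund inequality gives $\|\mu^V\|_{W^{1,p}}\le C$. This bound also holds for $V'$, which yields $\|\mathcal J^V\|_{W^{1,p}}\le C$. A second application of the inequality gives the last claim. □

The next lemma is a simple case of the maximal inequality of Peetre [1975].

**Lemma A.2.** *Let $g$ be a trigonometric polynomial in $r\le2s$ variables, with frequencies $|\nu|\le k$ for some $k\ge1$. There is a periodic function $g^*$ of the same variables such that $\|g^*\|_2\le C\|g\|_2$ and*
$$|g(x+z)|+k^{-1}|\nabla g(x+z)|\le(1+k|z|)^{2s+1}g^*(x)\qquad\text{for all }x,z\in\mathbb R^r.$$

*Proof.* Write $g=g*k^r\varphi(k\,\cdot)$, where $\varphi$ is a Schwartz function whose Fourier transform equals one on the unit ball. We have
$$(|\varphi|+|\nabla\varphi|)(k(z-y))\le C(1+k|z|)^{2s+1}(1+k|y|)^{-2s-1}.$$
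Take $g^*(x)=C\int_{\mathbb R^r}|g(x+y)|\,k^r(1+k|y|)^{-2s-1}\mathrm dy$ and apply Minkowski's inequality. □

**Lemma A.3.** *Let $\bar Z$ be the average of $M\ge2$ independent copies of a variable $Z$ in a Euclidean space. Suppose that $\|\,|Z|\,\|_{L^q}\le Bq$ for all $q\ge1$, and that $\mathbb E\langle Z,\varphi\rangle^2\le v^2$ for all $|\varphi|\le1$. With probability at least $1-4e^{-x}$,*
$$|\bar Z-\mathbb EZ|\le C\Big(\sqrt{\frac{\mathbb E|Z|^2}M}+v\sqrt{\frac xM}+\frac{Bx\log M}M\Big),$$
*where $C$ is universal.*

This is Theorem 4 of Adamczak [2008] for the class of linear forms of norm at most one. We have used that the maximum of $M$ copies of $|Z|$ has $\psi_1$-norm at most $CB\log M$.

### A.2 PROOF OF THEOREM 3.2

Freezing the drift in order to use Gaussian smoothing is an idea of Fournier and Printems [2010]. Couplings that improve on the synchronous one were used for Euler schemes by Alfonsi et al. [2014]. Below, freezing is combined with resampling of the noise at all scales.

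**Part 1.** Mollification preserves the assumptions and does not increase the right-hand side. The mollified path laws converge by synchronous coupling. We may therefore assume that $b$ and $b'$ are smooth.

*Step 1: reduction to a linear estimate.* For $\lambda\in[0,1]$, let $X$ solve (1) with drift $a=b+\lambda(b'-b)$. This drift satisfies Assumption 3 and the hypotheses of Lemma A.1, with parent sets $U_i=S_i\cup S'_i$.

Let $F$ be a smooth compactly supported function of finitely many coefficients in an orthonormal basis of $\mathbb H$. Put $G=F(X)$ and $M(h)=\int_0^1h(X_t)\cdot\mathrm dW_t$. Girsanov's theorem gives
$$\frac{\mathrm d}{\mathrm d\lambda}\mathbb E\,G=\mathbb E[G\,M(b'-b)].$$
We will prove that, for $h=\Lambda_j(b'-b)$ and $H^2=\sum_i\|h_i\|_2^2$,
$$|\mathbb E[G\,M(h)]|\le C4^{-j}H\,\big(\mathbb E\|\nabla F(X)\|_{\mathbb H}^2\big)^{1/2}.\tag{6}$$

Suppose that (6) holds. By Lemma A.1, the variables $M(h)$ sum over $j$ to $M(b'-b)$ in $L^2$. Hence
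$$\Big|\frac{\mathrm d}{\mathrm d\lambda}\mathbb E\,G\Big|\le A\,\big(\mathbb E\|\nabla F(X)\|_{\mathbb H}^2\big)^{1/2},$$
where $A$ is $\sqrt d$ times the claimed bound.

By the Riesz representation theorem, the laws of each finite-dimensional projection of $X$ then solve a continuity equation in $\lambda$, with a velocity of kinetic energy at most $A^2$. The endpoints of such a curve are at quadratic Wasserstein distance at most $A$ [Ambrosio et al., 2008, Theorem 8.3.1]. Letting the projections increase to the identity proves Part 1.

*Step 2: two Gaussian inequalities.* The derivative of $X$ with respect to $W$ in a direction $\psi$ solves $z_t=\psi_t+\int_0^t\nabla a(X_u)z_u\,\mathrm du$. Assumption 3 and Gronwall's lemma give $\|z\|_{\mathbb H}\le C\|\psi\|_{\mathbb H}$. Thus $G$, as a function of $W$, has an $\mathbb H$-gradient $\Gamma$ with
$$\gamma^2:=\mathbb E\|\Gamma\|_{\mathbb H}^2\le C\,\mathbb E\|\nabla F(X)\|_{\mathbb H}^2 .$$
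This is the only use of Assumption 3. We set $\Gamma_t=0$ for $t>1$.

The Malliavin derivative of $G$ at time $u$ is $\int_u^\infty\Gamma_t\,\mathrm dt$, whose norm is at most $\|\Gamma\|_{\mathbb H}$. The Clark–Ocone formula therefore gives
$$|\mathbb E[GY]|\le\sqrt t\,\gamma\,\|Y\|_{L^2}\quad\text{if $Y$ is $\mathcal F_t$-measurable and }\mathbb E[Y|X_0]=0.\tag{7}$$

For an open interval $O$, let $\mathcal G_O=\sigma(X_0,\ W_t:t\notin O)$. Given $\mathcal G_O$, the path of $W$ on $O$ is a Brownian bridge. Its covariance operator on $L^2(O;\mathbb R^d)$ has norm $|O|^2/\pi^2$. The Gaussian Poincaré inequality thus gives
$$|\mathbb E[GY]|\le|O|\Big(\mathbb E\int_O|\Gamma_t|^2\mathrm dt\Big)^{1/2}\|Y\|_{L^2}\quad\text{if }\mathbb E[Y|\mathcal G_O]=0.\tag{8}$$

For $j=0$, (6) follows from (7) and Lemma A.1. From now on, let $j\ge1$, $k=2^j$ and $\delta=k^{-2}$.

*Step 3: decomposition of $M(h)$.* Partition $[0,1]$ into $1/\delta$ intervals $I=[u,u+\delta]$, and fix one of them.

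For $0<\tau\le u$, let $\psi_\tau$ be the trapezoid equal to $1$ on $I$ and to $0$ outside $(u-\tau,u+\delta+\tau)$. Define
$$\zeta_\tau=\tfrac12\big[(W_u-W_{u-\tau})-(W_{u+\delta+\tau}-W_{u+\delta})\big],\qquad y^\tau_t=X_0+\int_0^ta(X_{t'\wedge(u-\tau)})\,\mathrm dt'.$$
Also set $\zeta_0=0$ and $y^0=X-W$. We have $\zeta_\tau\sim\mathcal N(0,\frac\tau2I_d)$ and $\operatorname{Cov}(W_t,\zeta_\tau)=\frac\tau2\psi_\tau(t)I_d$. Consequently, $\zeta_\tau$ is independent of
$$\mathcal H_\tau=\sigma(X_0,\ W-\psi_\tau\zeta_\tau).$$
We let $\mathcal H_0=\sigma(X_0,W)$.

With $h^\tau=e^{\tau\Delta/4}h$, put
$$R(\tau,\tau')=\int_Ih^\tau\big(y_t^{\tau'}+W_t-\zeta_\tau\big)\cdot\mathrm dW_t .$$
This is an Itô integral for the filtration enlarged by the increments of $W$ after $u+\delta$. In particular, $\mathbb E[R(\tau,\tau')|\mathcal F_u]=0$. Moreover, $R(0,0)$ is the contribution of $I$ to $M(h)$.

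The key identity is
$$R(\tau,\tau')=\mathbb E[R(0,\tau')\mid\mathcal H_\tau]\qquad(0\le\tau\le\tau',\ 0<\tau'\le u).\tag{9}$$
Indeed, $y^{\tau'}$, $W_u-\zeta_\tau$ and the increments of $W$ on $I$ are all $\mathcal H_\tau$-measurable. Each Fourier mode of $h$ therefore contributes to $R(0,\tau')$ an $\mathcal H_\tau$-measurable variable times $e^{2\pi\mathrm i\nu\cdot\zeta_\tau}$. This factor has mean $e^{-\pi^2\tau|\nu|^2}$, which is the symbol of $e^{\tau\Delta/4}$.

Let $\tau_0=0$ and $\tau_l=2^{l-1}\delta$ for $l\ge1$. Let $l_I$ be the largest $l$ with $\tau_l\le u$. Telescoping gives
$$R(0,0)=\sum_{l<l_I}(A_{I,l}+B_{I,l})+E_I,$$
where
$$A_{I,l}=R(\tau_l,\tau_l)-R(\tau_l,\tau_{l+1}),\qquad B_{I,l}=R(\tau_l,\tau_{l+1})-R(\tau_{l+1},\tau_{l+1}),\qquad E_I=R(\tau_{l_I},\tau_{l_I}).$$
Let $O_{I,l}=(u-\tau_{l+1},\,u+\delta+\tau_{l+1})$. Both $\mathcal H_{\tau_l}$ and $\mathcal H_{\tau_{l+1}}$ contain $\mathcal G_{O_{I,l}}$, so (9) yields
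$$\mathbb E[B_{I,l}\mid\mathcal G_{O_{I,l}}]=0.\tag{10}$$

*Step 4: size of the terms.* With $\varepsilon_l=\exp(-2^{l-1})$, we claim that
$$\|A_{I,l}\|_{L^2}\le C\varepsilon_l\delta^{3/2}H,\qquad\|B_{I,l}\|_{L^2}\le C\varepsilon_l\delta^{1/2}H,\qquad\|E_I\|_{L^2}\le C\varepsilon_{l_I}\delta^{1/2}H.\tag{11}$$

Fix $l\le l_I$ and $i\in[d]$, and let $v=(u-\tau_{l+1})\vee0$. Set
$$\Xi=2^l+k\max_r\ \sup_{v\le t\le u+\delta+\tau_{l+1}}|W^r_t-W^r_v|,$$
where $r$ ranges over $U_i$ and its parents. There are at most $2s+4s^2$ such indices. Hence $\|\Xi\|_{L^q}\le C_q2^l$ for every $q$, and $\Xi$ is independent of $\mathcal F_v$.

In these coordinates, $X_t$ stays within $C\Xi/k$ of $X_v$ on $[v,u+\delta]$. In the coordinates $U_i$, the same holds for every argument of $h_i^\tau$ appearing in the terms of level $l$. If $l<l_I$, the Lipschitz property of each $a_r$ also gives
$$\big|(y_t^{\tau_l}-y_t^{\tau_{l+1}})^{U_i}\big|\le C2^l\delta\,\Xi/k\qquad(t\in I).$$

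By Lemma A.2, the $i$-th integrand of each $R(\tau,\tau')$ of level $l$ is at most $C\,\Xi^{2s+1}(h_i^\tau)^*(X_v)$ in absolute value. By the same lemma and the mean value theorem, the $i$-th integrand of $A_{I,l}$ is at most
$$C\,2^l\delta\,\Xi^{2s+2}(h_i^{\tau_l})^*(X_v).$$
The frequencies of $h_i$ exceed $k/2$. For $\tau\ge\tau_l$, Lemmas A.1 and A.2 therefore give
$$\|(h_i^\tau)^*(X_v)\|_{L^2}\le Ce^{-\pi^2k^2\tau_l/4}\|h_i\|_2\le Ce^{-2^l}\|h_i\|_2 .$$
Now use the independence of $\Xi$ and $X_v$, and sum over $i$ with Itô's isometry. The powers of $2^l$ are absorbed in $\varepsilon_l$, which proves (11).

*Step 5: summation.* The variable $A_{I,l}$ is $\mathcal F_{u+\delta+\tau_l}$-measurable and centred given $\mathcal F_u$. It is thus orthogonal to all but $C2^l$ of the variables $A_{I',l}$. By (7) with $t=2$, and (11),
$$\Big|\mathbb E\Big[G\sum_IA_{I,l}\Big]\Big|\le C\gamma\Big(2^l\sum_I\|A_{I,l}\|_{L^2}^2\Big)^{1/2}\le C2^{l/2}\varepsilon_l\,\delta H\gamma .$$

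The windows $O_{I,l}$ have length at most $C2^l\delta$, and each time belongs to at most $C2^l$ of them. By (8), (10), (11) and the Cauchy–Schwarz inequality,
$$\sum_I|\mathbb E[GB_{I,l}]|\le C\,2^l\delta\cdot\delta^{-1/2}2^{l/2}\gamma\cdot\varepsilon_l\delta^{1/2}H= C2^{3l/2}\varepsilon_l\,\delta H\gamma .$$

Finally, at most $2^l$ intervals have $l_I=l$, and for these $E_I$ is $\mathcal F_{C2^l\delta}$-measurable. By (7) and (11),
$$\sum_{I:\,l_I=l}|\mathbb E[GE_I]|\le C2^{3l/2}\varepsilon_l\,\delta H\gamma .$$
The three bounds are summable over $l$, and $\delta=4^{-j}$. This proves (6).

**Part 2.** Let $X$ and $X'$ have drifts $b$ and $b'$ and share $(X_0,W)$. Put $h_i=b_i-b'_i$ and $\varphi=(1-\frac12\Delta)^{-1}h_i$. This is a $C^2$ function of at most $2s$ variables. By Itô's formula,
$$\int_0^th_i(X_u)\,\mathrm du=\varphi(X_0)-\varphi(X_t)+\int_0^t(\varphi+b\cdot\nabla\varphi)(X_u)\,\mathrm du+\int_0^t\nabla\varphi(X_u)\cdot\mathrm dW_u .$$
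By Lemma A.1, the right-hand side has $L^2$ norm at most $C\|\varphi\|_{H^1}\le CA$, where $A$ is the maximum in the statement. Therefore $D(t)=\max_i\|X^i_t-X'^i_t\|_{L^2}$ satisfies
$$D(t)\le CA+\sqrt sL\int_0^tD(u)\,\mathrm du .$$
Gronwall's lemma concludes the proof. □

### A.3 PROOF OF THEOREM 3.1

Fix $i$ and $V\supset S_i$ with $|V|\le2s$. Write $g=b_i$, $\mu=\mu^V$ and $p=4s$.

Over all pairs $(i,V)$, we will exclude at most $(dN)^C$ events, each of probability at most $4e^{-x}$. We take $x$ to be a large enough constant times $\log(dN)$, so that their union has probability at most $1/N$. By (5), $x\le CN^{1/(m+2)}\le CN^{1/3}$.

Convolution with $\kappa^0$ is a de la Vallée Poussin operator, bounded on every $L^q$. The same boundedness holds for $\Pi$, because the multiplier $\mathbf 1_{\{\|\nu\|_0\le m\}}$ is a signed sum of a bounded number of coordinate averages. Counting frequencies gives
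$$\|\kappa\|_\infty+\|\kappa\|_2^2\le CK^m,\qquad\|\Lambda_j\kappa\|_2\le C2^{(j\wedge J)m/2}.\tag{12}$$
The function $\Pi g-g$ has frequencies larger than $K$. Its sup norm is at most $CK^{-\beta}$, by Assumptions 1 and 2 and Jackson's theorem. Since $K^{-\beta}\le K^{m/2}/\sqrt N$,
$$\|\Pi g-g\|_\omega+\|\Pi g-g\|_\infty\le C.\tag{13}$$

#### A.3.1 The Design Density

By Hoeffding's inequality, each Fourier coefficient of $\widetilde\mu$ is within $N^{-1/4}$ of its mean, except with probability $4e^{-c\sqrt N}\le4e^{-x}$. This mean is within $CK_0n^{-1/2}$ of the corresponding coefficient of $\kappa^0*\mu$. Hence
$$\|\widetilde\mu-\kappa^0*\mu\|_{W^{2,\infty}}\le CK_0^{2s+2}N^{-1/4}\le C/K_0 .$$
Since $p>|V|$, the space $W^{2,p}$ embeds in $W^{1,\infty}$. Lemma A.1 then gives $\|\widetilde\mu-\mu\|_\infty\le C/K_0$ and $\|\widetilde\mu\|_{W^{2,p}}\le C$. In particular, $\widetilde\mu\ge c$ for $N\ge N_0$. The function $w=1-\mu/\widetilde\mu$ therefore satisfies
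$$\|w\|_\infty\le C/K_0,\qquad\|w\|_{W^{2,p}}\le C .$$

Define $Te=\Pi(we)$. We claim that
$$\|Te\|_2\le CK_0^{-1}\|e\|_2,\qquad\|Te\|_\infty\le C\|e\|_\infty,\qquad\|Te\|_\omega\le C\|e\|_\omega.\tag{14}$$
Only the last bound needs proof. Suppose that $\|e\|_\omega\le1$. Since $\Lambda_jT=0$ for $j>J+C$, fix $j\le J+C$ and write $e=\sum_{j'}\Lambda_{j'}e$.

The terms with $j'\le j+2$ contribute at most $C\sum_{j'\le j+2}\omega_{j'}\le C\omega_j$ to $\|\Lambda_jTe\|_2$.

For $j'\ge j+3$, Jackson's theorem provides a trigonometric polynomial $w'$ with frequencies at most $2^{j'-2}$ and $\|w-w'\|_p\le C4^{-j'}$. Then $\Lambda_j(w'\Lambda_{j'}e)=0$. If $1/r=1/2+1/p$, the Hausdorff–Young and Hölder inequalities give $\|\Lambda_j\varphi\|_2\le C2^{j|V|/p}\|\varphi\|_r$. Since $|V|/p\le1/2$, we obtain
$$\|\Lambda_j(w\Lambda_{j'}e)\|_2\le C2^{j/2}4^{-j'}\omega_{j'} .$$
By (2), these terms sum to at most $C2^{j/2}\rho\le C\omega_j$. This proves (14).

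#### A.3.2 One Correction Step

Condition on batches $0,\dots,l-1$, and suppose that $\|g_{l-1}\|_\infty\le C$. Let $Z$ be the integral in (3) for one path, and put $e_l=g_l-g$. Define
$$\xi_l=\operatorname{avg}_lZ-\mathbb EZ,\qquad D_l=\mathbb EZ+\Pi(e_{l-1}\mu/\widetilde\mu).$$
Then (3) reads
$$e_l=Te_{l-1}+(\Pi g-g)+D_l+\xi_l.\tag{15}$$

*Discretisation.* If $\underline t$ were replaced by $t$ in (3), then $D_l$ would vanish. By Bernstein's inequality, $g_{l-1}$ is $CK$-Lipschitz. So are $1/\widetilde\mu$ and the Fourier modes of $\kappa$. Since $\mathbb E|X^V_t-X^V_{\underline t}|\le Cn^{-1/2}$, each Fourier coefficient of $D_l$ is at most $CK/N$ in modulus. These coefficients vanish outside the spectrum of $\kappa$. As $K^{m+2}\le CN$, we conclude that
$$\|D_l\|_\omega+\|D_l\|_\infty\le C.\tag{16}$$

*Fluctuation.* We can write
$$Z=\int_0^1\kappa(\cdot-X^V_{\underline t})\,(\alpha_t\,\mathrm dW^i_t+\alpha'_t\,\mathrm dt),$$
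with adapted processes $\alpha,\alpha'$ bounded by $C$. The Burkholder–Davis–Gundy inequality bounds the $L^q$ norm of $\|\Lambda_jZ\|_2$ by $Cq\|\Lambda_j\kappa\|_2$. Lemma A.1 gives $\mathbb E\langle Z,\varphi\rangle^2\le C\|\varphi\|_2^2$.

Apply Lemma A.3 to $\Lambda_jZ$ for each $j\le J+C$. Using (12) and $x\log N\le C\sqrt N$, we get
$$\|\Lambda_j\xi_l\|_2\le C\Big(\frac{2^{(j\wedge J)m/2}}{\sqrt N}+\sqrt{\frac xN}\Big)\le C\omega_j .$$
For the value at a fixed point $z$, the same lemma applies with $B$, $v^2$ and $\mathbb EZ(z)^2$ all at most $CK^m$. It gives
$$|\xi_l(z)|\le C\Big(\sqrt{\frac{K^mx}N}+\frac{K^mx\log N}N\Big)\le C,$$
because $K^m/N\le CN^{-2/(m+2)}$. By Bernstein's inequality, $\|\xi_l\|_\infty$ is at most twice the maximum of $|\xi_l|$ over a grid of at most $(CK)^{2s}$ points. Outside the excluded events, we therefore have
$$\|\xi_l\|_\omega+\|\xi_l\|_\infty\le C.\tag{17}$$

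#### A.3.3 Conclusion

The sup-norm bounds in (13)–(17) give $\|g_l\|_\infty\le C$. By induction, the argument applies to all $Q$ steps. Iterating (15) gives
$$e_Q=-T^Qg+\sum_{l=1}^QT^{Q-l}(\Pi g-g+D_l+\xi_l).$$
The sum has $\omega$-norm at most $C$. By (14), $\|T^Qg\|_2\le CK_0^{-Q}\le CN^{-1/2}\le C\omega_j$ for every $j$. Hence $\|e_Q\|_\omega\le C_0$. □

### A.4 PROOF OF THEOREM 3.4

We use Fano's method [Tsybakov, 2009, Chapter 2]. Consider $\mathcal M\ge16$ drifts in the class, all of whose coordinates are bounded by $A$. By Girsanov's theorem, the Kullback–Leibler divergence between any two laws of the data is at most $2NdA^2$. Fano's inequality then gives $\mathcal R_1\ge\epsilon/4$, provided that
$$8NdA^2\le\log\mathcal M\qquad\text{and}\qquad\mathcal W_1(P_b,P_{b'})\ge\epsilon\ \text{ for all distinct pairs}.\tag{18}$$

Separation is checked with test functions. If $F$ is $C$-Lipschitz on $\mathbb H$, then
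$$\mathcal W_1(P_b,P_{b'})\ge c\,d^{-1/2}\,|\mathbb E_bF-\mathbb E_{b'}F|.$$
We also use a packing fact. By Hoeffding's inequality and greedy selection, any set containing at least half of $\{\pm1\}^M$ contains $\frac12e^{M/8}$ points at mutual Hamming distance at least $M/4$.

Let $\eta(t)=t(1-t)$, and for a scalar path $x$ let $\ell(x)=-\int_0^1\eta'(t)x_t\,\mathrm dt$. This functional is $1$-Lipschitz in $L^2$, and $\ell(X^i)=\int_0^1\eta\,\mathrm dX^i$.

#### A.4.1 The Unknown Graph

Let $d'=\lfloor d/2\rfloor$ and $\alpha=c_0\sqrt{\log d/N}$. For a permutation $\sigma$ of $[d']$, set
$$b_{d'+i}(x)=\alpha\sin(2\pi x^{\sigma(i)})\qquad(i\in[d']),$$
and let the other coordinates of $b$ vanish. For small $c_0$, these drifts belong to $\mathcal B_{\rm Lip}$.

At most $2^{d'}\lceil d'/2\rceil!$ permutations differ from a given one in fewer than $d'/2$ places. So there are $e^{cd\log d}$ permutations that pairwise differ in at least $d'/2$ places.

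Put $\phi(x)=\int_0^1\eta(t)\sin(2\pi x_t)\,\mathrm dt$, and consider the $C$-Lipschitz function
$$F(x)=d^{-1/2}\sum_{i\le d'}\sin\big(\ell(x^{d'+i})\big)\,\phi(x^{\sigma(i)}).$$
Under a permutation $\sigma'$, the variable $\ell(X^{d'+i})$ equals $\alpha\phi(X^{\sigma'(i)})$ plus an independent centred Gaussian variable of variance $\int\eta^2$.

If $\sigma'(i)=\sigma(i)$, the $i$-th summand has mean $c\,\mathbb E[\phi\sin(\alpha\phi)]\ge c'\alpha$. Otherwise its mean is zero, by independence and because $\mathbb E\phi=0$. Hence (18) holds with $\epsilon=c\alpha$ for small $c_0$. This gives the term $\sqrt{\log d/N}$ for both classes.

#### A.4.2 The Unknown Interactions

Let $k=\lceil N^{1/(2\beta+m)}\rceil$, $q=k^m$ and $\alpha=c_0k^{-\beta}$. Fix a nonzero $\psi\in C_c^\infty((0,1)^m)$. For $z\in\{0,\dots,k-1\}^m$, let $u_z$ be the periodic extension of $\psi(kx-z)$. These functions have disjoint supports. For $\theta\in\mathbb R^q$, put $u_\theta=\sum_z\theta_zu_z$.

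Form $\lfloor d/m\rfloor$ disjoint blocks $B$ of $m$ coordinates. On block $B$, use the drift $\alpha k^{-1}\nabla u_{\theta_B}(x^B)$ with $\theta_B\in\{\pm1\}^q$. Any remaining coordinates have zero drift. For small $c_0$, these drifts belong to $\mathcal B_{\rm Lip}$.

Choose $e^{cdq}$ sign arrays at mutual Hamming distance at least $cdq$. Since $N\alpha^2\le c_0^2q$, the first condition in (18) holds for small $c_0$.

For two such arrays $\theta,\theta'$, consider the $C$-Lipschitz function
$$F(x)=-d^{-1/2}k^{-3}\sum_B\int_0^1\big(\tfrac12\eta(t)\Delta+\eta'(t)\big)u_{\theta_B-\theta'_B}(x^B_t)\,\mathrm dt .$$
By Itô's formula,
$$\mathbb E_\theta F=d^{-1/2}\alpha k^{-4}\sum_{B,z}\theta_{B,z}(\theta_{B,z}-\theta'_{B,z})\,\mathbb E_\theta\int_0^1\eta(t)|\nabla u_z(X_t^B)|^2\,\mathrm dt .$$
By Lemma A.1, each expectation on the right is at least $ck^{2-m}$. Thus $\mathbb E_\theta F\ge c\sqrt d\,\alpha k^{-2}$. The same computation gives $\mathbb E_{\theta'}F\le0$. So (18) holds with $\epsilon=ck^{-\beta-2}$, which completes the proof of the first bound.

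#### A.4.3 Hubs

Keep $k$, $q$, $\alpha$ and $u_z$ as above. Assume that $d\ge N^2$, and let $d'=\lfloor(d-m)/2\rfloor$.

With probability at least $1/2$, all singular values of a uniform $d'\times q$ sign matrix lie within $C\sqrt q$ of $\sqrt{d'}$ [Vershynin, 2018, Theorem 4.6.1]. Since $q\le CN$, they then lie in $[\sqrt{d'}/2,2\sqrt{d'}]$ for $N\ge N_0$. Among the matrices with this property, fix one, $\Theta_0$, and choose $e^{cdq}$ matrices $\Theta$ at mutual Hamming distance at least $cdq$. Let $\bar\Theta$ be $\Theta_0$ stacked on top of $\Theta$, and denote its rows by $\bar\Theta_i$.

The first $m$ coordinates are the hubs and have zero drift. For $i\le2d'$, set
$$b_{m+i}(x)=\tfrac12\alpha k^{-2}\Delta u_{\bar\Theta_i}(x^{[m]}).$$
Any remaining coordinate has zero drift. For small $c_0$, these drifts belong to $\mathcal B$ and satisfy the first condition in (18).

The vector $(\ell(X^{m+i}))_{i\le2d'}$ equals $\bar\Theta Z+\xi$, where
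$$Z_z=\tfrac12\alpha k^{-2}\int_0^1\eta(t)\Delta u_z(X^{[m]}_t)\,\mathrm dt .$$
The vector $\xi$ is independent of $Z$ and has i.i.d. centred Gaussian entries of variance at most one.

For $v\in\mathbb R^q$, Itô's formula gives
$$v\cdot Z=-\alpha k^{-2}\Big(\int_0^1\eta\,\nabla u_v(X^{[m]}_t)\cdot\mathrm dW^{[m]}_t+\int_0^1\eta'\,u_v(X^{[m]}_t)\,\mathrm dt\Big).$$
The hubs are uniform modulo $1$ at all times. The first integral therefore has $L^2$ norm $ck^{1-m/2}|v|$, and the second has $L^2$ norm at most $Ck^{-m/2}|v|$. For $N\ge N_0$, this and the Burkholder–Davis–Gundy inequality give
$$\|v\cdot Z\|_{L^2}\ge c\alpha k^{-1-m/2}|v|,\qquad\|v\cdot Z\|_{L^4}\le C\alpha k^{-1}\max_z|v_z| .$$

Let $\Theta\ne\Theta'$ belong to the family, and put $Y=|(\Theta-\Theta')Z|$. Summing over rows gives $\|Y\|_{L^2}\ge c\sqrt d\,\alpha/k$ and $\|Y\|_{L^4}\le C\sqrt d\,\alpha/k$. By Hölder's inequality,
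$$\mathbb EY\ge\|Y\|_{L^2}^3/\|Y\|_{L^4}^2\ge c\sqrt d\,\alpha/k.$$

Let $E$ and $E'$ be the column spaces of $\bar\Theta$ and $\bar\Theta'$. For every $v\in\mathbb R^q$, the singular value bounds give
$$Y\le|\Theta Z-\Theta'v|+4|\Theta_0(Z-v)|\le5\,|\bar\Theta Z-\bar\Theta'v|.$$
Hence $\operatorname{dist}(\bar\Theta Z,E')\ge Y/5$.

Let $\mathsf P$ be the orthogonal projection on the orthogonal complement of $E'$ in $E+E'$. Its rank is at most $q$. Consider the $1$-Lipschitz function
$$F(x)=\big|\mathsf P\,(\ell(x^{m+i}))_{i\le2d'}\big|.$$
Under $\Theta'$, we have $\mathbb EF=\mathbb E|\mathsf P\xi|\le\sqrt q$. Under $\Theta$, Jensen's inequality given $Z$ yields
$$\mathbb EF\ge\mathbb E|\mathsf P\bar\Theta Z|=\mathbb E\operatorname{dist}(\bar\Theta Z,E')\ge c\sqrt d\,\alpha/k .$$

Finally, $\sqrt q\,k/\alpha\le Ck\sqrt N\le CN^{5/6}$, whereas $\sqrt d\ge N$. For $N\ge N_0$, the term $\sqrt q$ is therefore at most half of the last lower bound. So (18) holds with $\epsilon=ck^{-\beta-1}$. Together with Section A.4.1, this proves the second bound. □
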